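# Nonlinear and Nonideal Oversampling: A Sharp Threshold for Worst-Case Hardness of Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the complexity of recovering a signal in a subspace from generalized samples of its distorted version. The spaces consist of step functions and have finite dimension. The distortion is memoryless, smooth and piecewise rational, with extreme slopes $0<L<U$, and the samples are promised to determine the signal stably. Recovery is efficient under critical sampling, and also when the cosine of the angle between the signal and sampling spaces is at least $(U-L)/(U+L)$. We prove that, unless NP = RP, no smaller bound on the cosine suffices for oversampled systems. For soft limiters, one surplus sample already gives hard instances, with a polynomial stability constant. For every distortion in our class, allowing more samples gives hard instances with a fixed shift-invariant sampler and a stability constant independent of the dimension. The latter systems remain injective under every strictly increasing distortion.

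**Index Terms**—Computational complexity, generalized sampling, nonlinear sampling, oversampling.

## I. INTRODUCTION

A sampling theorem usually makes two assertions: the samples determine the signal, and the signal can be computed from them. For linear devices, the second follows from a stable version of the first. In this paper, we ask when this implication survives a memoryless nonlinearity.

Our setup is that of Dvorkind, Eldar and Matusiak [1]. A signal in a subspace $\mathcal A$ is distorted by a curve with slopes between $L$ and $U$, and is then sampled by functions spanning a space $\mathcal S$. Let $\theta$ be the angle between the spaces. After normalizing the gain, the recovery guarantee of [1] requires
$$\mathcal A\oplus\mathcal S^\perp=L_2,\qquad U/L<1/\sin\theta .$$
In finite dimensions, the direct sum forces critical sampling, with one sample per degree of freedom. Practical devices often take more, as does the optical system simulated in [1].

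Both requirements have since been relaxed. Iterations with a fixed linear operator, which go back to Landau and Miranker [2], converge under milder slope conditions [3]–[6]. Arguments of this type reach $\cos\theta>(U-L)/(U+L)$, and the results of Sun and Tang [6] allow oversampling. Michaeli and Eldar [7] showed that, under critical sampling, stability alone rules out spurious stationary points of the least-squares cost. One may therefore hope that stability is enough for efficient recovery at any angle and any rate.

We show that, unless NP = RP, this fails as soon as both known regimes are left. For finite-dimensional spaces of step functions and smooth piecewise rational curves, the largest slope ratio at which all stable oversampled systems of angle at most $\theta$ can be inverted efficiently is
$$\frac UL=\frac{1+\cos\theta}{1-\cos\theta}. \tag{1}$$
At $30^\circ$, for example, the bound of [1] is $2$, and the limit is $7+4\sqrt3\approx13.9$.

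We give two worst-case constructions beyond (1). The first applies to soft limiters, has a polynomial stability constant, and uses a *single* surplus sample. The second applies to every curve in our class and uses many surplus samples. Its stability constant is bounded, and all its linearizations are injective. It therefore retains the part of the direct sum hypothesis from which uniqueness is derived in [1].

Related inversion problems are known to be NP-hard, including absolute value equations [8] and multilayer rectifier networks [9]. Those results carry no promise of uniqueness or stability. Here the whole sampling map must be bi-Lipschitz, including at inputs unrelated to the encoded problem.

Our reductions start from the theorem of Valiant and Vazirani [10]. The sampler of the second construction resembles the long code [11], and its analysis borrows a differentiation argument from [12]. We also use proofs that can be both checked and corrected locally, a notion developed in [13], [14]. We derive the form we need from the tools of [15].

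Section II fixes the notation, and Section III formulates the problem. Section IV treats the tractable regimes. The two lower bounds are given in Sections V and VI, and their scope is discussed in Section VII. We conclude in Section VIII. The longer proofs appear in the appendixes.

## II. NOTATIONS AND MATHEMATICAL PRELIMINARIES

Signals and sampling functions are constant on $N$ consecutive unit intervals, called cells, and vanish elsewhere. We identify them with vectors in $\mathbb R^N$, so that the $L_2$ norm is the Euclidean norm $\|\cdot\|$. The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$, and
$$\cos(\mathcal A,\mathcal S)=\min_{y\in\mathcal A,\ \|y\|=1}\|P_{\mathcal S}y\|.$$
To estimate angles we compare $y$ with a simpler vector $y^\circ$. If $\|y-y^\circ\|\le\epsilon\|y^\circ\|$ and $\|P_{\mathcal S}y^\circ\|\ge\gamma'\|y^\circ\|$, then the triangle inequality gives
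$$\|P_{\mathcal S}y\|\ge(\gamma'-2\epsilon)\|y\|. \tag{2}$$

### A. Mathematical Safeguards

The operator $M$ applies a fixed curve $m:\mathbb R\to\mathbb R$ to each entry. Throughout, $m(0)=0$, the derivative $m'$ has Lipschitz constant $\Lambda$, and
$$0<L=\inf m'<\sup m'=U<\infty,\qquad \gamma_m=\frac{U-L}{U+L}.$$
So that instances are finite strings, we assume that $m$ consists of finitely many rational functions, with rational coefficients and knots. An example is $m(u)=u+u/(1+u^2)$. Constants in $O(\cdot)$ may depend on $m$.

*Definition 1:* Such a curve is a *soft limiter* if it is piecewise polynomial and $C^2$, and there are rationals $0<h<H$ with $m'=U$ on $[-h,h]$ and $m'=L$ outside $(-H,H)$.

We use [10] in the following form. If a randomized polynomial-time algorithm distinguishes circuits having exactly one satisfying input from unsatisfiable circuits, then NP = RP. All circuits consist of NAND gates, and may be assumed large.

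## III. PROBLEM FORMULATION

We are given rational bases of $\mathcal A,\mathcal S\subseteq\mathbb R^N$ and the rational samples $c=S^*M(y_*)$ of an unknown $y_*\in\mathcal A$. Here the columns of $S$ are the given basis of $\mathcal S$. Knowing $c$ is equivalent to knowing $x_s=P_{\mathcal S}M(y_*)$. We are also given a *stability constant* $C$, with the promise
$$\|y-y'\|\le C\,\|P_{\mathcal S}(M(y)-M(y'))\|\qquad\text{for all }y,y'\in\mathcal A. \tag{3}$$
The task is to approximate $y_*$ within a given distance $\delta$.

*Definition 2:* For $0\le k\le\infty$ and $0\le\gamma\le1$, the problem $\mathrm{Rec}(k,\gamma)$ consists of the instances with
$$\dim\mathcal S-\dim\mathcal A\le k,\qquad \cos(\mathcal A,\mathcal S)\ge\gamma .$$
It is *tractable* if a possibly randomized algorithm solves it in time polynomial in the input length, $C$, $\|x_s\|$ and $1/\delta$.

This definition is deliberately generous. A lower bound against it cannot be blamed on poor conditioning, large amplitudes or excessive precision.

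## IV. THE TRACTABLE REGIMES

We first put the positive results in quantitative form. Part a) below is the standard estimate for a damped Newton method [16], applied to the iteration of [1]. Part b) uses an iteration of the type studied in [3], [6]. Our addition is that stability carries it to the boundary $\cos(\mathcal A,\mathcal S)=\gamma_m$, and slightly beyond.

*Theorem 1:* Assume (3). Let $r(y)=P_{\mathcal S}M(y)-x_s$ and $y_0=0$.

a) If $\dim\mathcal S=\dim\mathcal A$, set $\alpha=(1+\Lambda C^2\|x_s\|)^{-1}$ and
$$y_{j+1}=y_j-\alpha\,(P_{\mathcal S}M'_{y_j}|_{\mathcal A})^{-1}r(y_j).$$
Then $\|y_j-y_*\|\le C(1-\alpha/2)^j\|x_s\|$.

b) Let $\kappa=(U+L)C$. If $\gamma_m^2\le(1+\kappa^{-2})\cos^2(\mathcal A,\mathcal S)$, set $T=(P_{\mathcal S}|_{\mathcal A})^\dagger$ and
$$y_{j+1}=y_j-(U+L)^{-1}\,T\,r(y_j).$$
Then $\|y_j-y_*\|^2\le(1-\tfrac12\kappa^{-2})^j\|y_*\|^2$.

In particular, $\mathrm{Rec}(k,\gamma)$ is tractable if $k=0$ or $\gamma\ge\gamma_m$.

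*Proof:* a) Differentiating (3) shows that the square Jacobian has an inverse of norm at most $C$. Taylor's formula gives
$$\|r(y_{j+1})\|\le(1-\alpha)\|r(y_j)\|+\tfrac12\Lambda\alpha^2C^2\|r(y_j)\|^2 .$$
By induction $\|r(y_j)\|\le\|x_s\|$, and the right-hand side is at most $(1-\alpha/2)\|r(y_j)\|$. Now apply (3).

b) Let $e=y_j-y_*$. The slope bounds give
$$r(y_j)=\tfrac12(U+L)(P_{\mathcal S}e+g),\qquad g\in\mathcal S,\quad \|g\|\le\gamma_m\|e\|.$$
Write $g=P_{\mathcal S}Tg+g_2$ with $g_2\perp P_{\mathcal S}(\mathcal A)$, and put $v=e+Tg$. Since $\|P_{\mathcal S}Tg\|\ge\cos(\mathcal A,\mathcal S)\|v-e\|$, the hypothesis yields
$$\|v-e\|^2+\|g_2\|^2\le(1+\kappa^{-2})\|e\|^2 .$$
Since $P_{\mathcal S}e+g=P_{\mathcal S}v+g_2$, condition (3) yields $\|v\|^2+\|g_2\|^2\ge4\kappa^{-2}\|e\|^2$. The next error is $e-v/2$, and
$$\|e-\tfrac12v\|^2=\tfrac12\|e\|^2+\tfrac12\|v-e\|^2-\tfrac14\|v\|^2\le(1-\tfrac12\kappa^{-2})\|e\|^2 .$$

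Each iteration contracts a Lipschitz function of $y_j$, with an inverse polynomial gap. Rounding the coefficients of the iterates to polynomially many bits therefore preserves convergence to accuracy $\delta$. $\square$

## V. ONE SURPLUS SAMPLE

We now show that, for soft limiters, Theorem 1 lists all the tractable cases.

*Theorem 2:* Let $m$ be a soft limiter and let $\gamma<\gamma_m$. If $\mathrm{Rec}(1,\gamma)$ is tractable, then NP = RP.

Before giving the construction, we explain its idea. Consider the $n+1$ measurements
$$\nu(z_i)+p(z)z_i\quad(1\le i\le n),\qquad p(z).$$
Here $\nu$ vanishes with positive slope at $0$ and $1$, and $p\ge0$ is a penalty that is small only near the unique solution of a Boolean problem. The last measurement reveals $p(z)$. If this value is large, the other measurements are increasing in $z_i$. If it is small, $z$ is near the solution, where they are increasing as well. Thus the map is injective. At the solution, however, all measurements equal zero, so they give no help in finding it.

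It remains to realize this map with a single layer of the given curve, on a whole subspace, and at the required angle.

### A. The Construction

Given a circuit, introduce a bit for each wire and an extra bit $s$ for each gate. The relation $c=\mathrm{NAND}(a,b)$ holds exactly when $a+b+2c-s=2$ for some bit $s$, which is then unique. Requiring also that the output be $1$, we obtain at most $n$ equations
$$\phi_j(1,\xi)=0,\qquad \xi\in\{0,1\}^n .$$
Each $\phi_j$ is a linear form in $z=(z_0,\dots,z_n)$ with bounded integer coefficients. The coefficients of $z_1,\dots,z_n$ have absolute sum at most $5$. If the circuit has exactly one satisfying input, the equations have exactly one solution $\xi^*$. We assume this in the analysis.

Define the constants
$$R=\frac Hh,\qquad r=\frac1{2R},\qquad \lambda=\frac{H+2h}{r},\qquad \omega=\frac h{2\lambda}<\frac r6,\qquad g=\frac{U-L}{2U},$$
and the functions
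$$\mu(u,v)=\frac{m(hru+Hv)}{hrL}-\frac{m(hu)+m(h(u-v))}{2hU},$$
$$\nu(u,v)=\frac{m(\lambda u)+m(\lambda(u-v))-m(\lambda(2u-v))}{\lambda(U-L)},$$
$$\beta(u)=\frac{m'(Hu/\omega)-L}{U-L},$$
$$p(z)=3\sum_{i=1}^n\big[1-\beta(z_i)-\beta(z_i-z_0)\big]+3\sum_j\big[1-\beta(\phi_j(z))\big].$$
The function $\mu$ will fix the angle and control the inputs outside the working range.

*Lemma 1:*

a) $\partial_u\mu\ge0$ everywhere, and $\partial_u\mu\ge g$ unless $|u|<R$ and $r<|v|<2R$. Moreover, $\mu(0,1)=\mu(1,1)$.

b) $\nu(0,v)=\nu(v,v)=0$ and $\partial_u\nu\ge-2$. If $|v|\ge r$ and $u$ is within $\omega$ of $0$ or $v$, then $\partial_u\nu=1$.

c) $p(1,\xi^*)=0$. If $|z_0|\ge r$, then $p(z)\ge0$, and $p(z)<3$ implies $|z_i-z_0\xi_i^*|<\omega$ for all $i\ge1$.

*Proof:* a) We have
$$\partial_u\mu=\frac{m'(hru+Hv)}L-\frac{m'(hu)+m'(h(u-v))}{2U}\ge0 .$$
If $|u|\ge R$ or $|v|\ge2R$, one slope in the second fraction equals $L$. If $|u|<R$ and $|v|\le r$, the slope in the first fraction equals $U$. In both cases $\partial_u\mu\ge g$. For $v=1$ and $0\le u\le1$, both fractions equal $1$.

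b) The zeros follow from $m(0)=0$. Also,
$$(U-L)\,\partial_u\nu=m'(\lambda u)+m'(\lambda(u-v))-2m'(\lambda(2u-v))\ge-2(U-L).$$
In the stated region, one of the first two arguments lies in $[-h,h]$, and the other two arguments have modulus at least $H$.

c) We have $0\le\beta\le1$, $\beta(0)=1$, and $\beta(u)=0$ for $|u|\ge\omega$. This gives $p(1,\xi^*)=0$. Since $r>2\omega$, every bracket is nonnegative when $|z_0|\ge r$.

If $p(z)<3$, each bracket is below $1$. Hence $|z_i-z_0\xi_i|<\omega$ for some Boolean $\xi$, and $|\phi_j(z)|<\omega$ for all $j$. It follows that $|z_0|\,|\phi_j(1,\xi)|<6\omega<r$. The integers $\phi_j(1,\xi)$ must vanish, so $\xi=\xi^*$. $\square$

The device cannot multiply $p$ by $z_i$, but a finite difference does so approximately. Using $1=m'(0)/U$, write
$$p(z)=\sum_lb_l\,m'(\ell_l(z)).$$
There are $O(n)$ terms, the $b_l$ are bounded, and the linear forms $\ell_l$, some of them zero, have bounded absolute coefficient sums. For $0\le i\le n$, put
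$$G_i(z)=\frac1\eta\sum_lb_l\big[m(\ell_l(z)+\eta z_i)-m(\ell_l(z))\big].$$
Here $\eta=\eta_0/n$, with a sufficiently small rational constant $0<\eta_0\le h$. With $\zeta=n^{-4}$, our $n+2$ samples are
$$\begin{aligned}
F_0(z)&=m(z_0),\\
F_i(z)&=\mu(z_i,z_0)+\zeta\,[\nu(z_i,z_0)+G_i(z)],\qquad 1\le i\le n,\\
F_{n+1}(z)&=G_0(z).
\end{aligned}\tag{4}$$

At $z^*=(1,\xi^*)$, each $\ell_l(z^*)$ equals $0$ or $\pm H/\omega$. The curve is affine within distance $h$ of these points, so $G_i(z^*)=z_i^*p(z^*)=0$. Therefore
$$F(z^*)=\big(m(1),\ \mu(0,1),\dots,\mu(0,1),\ 0\big), \tag{5}$$
which can be written down without knowing $\xi^*$.

*Proposition 1:* For large $n$ and all $z,z'\in\mathbb R^{n+1}$,
$$\|z-z'\|_\infty\le O(n^6)\,\|F(z)-F(z')\|_\infty .$$

*Proof:* See Appendix I. $\square$

### B. The Angle

Each $F_i$ is a sum of terms $b\,m(\ell(z))$. We give each term its own group of $w$ cells. On this group the signal $y(z)$ equals $\ell(z)$, the sampling function $s_i$ equals $b/w$, and the other sampling functions vanish. Then $\langle s_i,M(y(z))\rangle=F_i(z)$, and the $s_i$ have disjoint supports. Let $\mathcal A=\{y(z)\}$ and $\mathcal S=\operatorname{span}\{s_i\}$.

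The group sizes do not affect $F$, so we can use them to control the angle.

- For $F_0$, take $w=Z^2$.
- For each of the three terms of $\mu(z_i,z_0)$, take $w=Z|b/a|$, where $a$ is the coefficient of $z_i$ in $\ell$.
- For every other term, take $w=1$.

Here $Z=\Theta(n^3)$ is chosen to make all sizes integers.

*Proof of Theorem 2:* Let $\sigma=1/L+1/U$. The three terms of $\mu$ satisfy
$$\sum|ab|=\sigma,\qquad \sum ab=\frac1L-\frac1U=\gamma_m\sigma .$$
Let $y^\circ$ equal $z_0$ on the group of $F_0$, equal $az_i$ on each group of $\mu(z_i,z_0)$, and vanish elsewhere. For $1\le i\le n$, the energy of $y^\circ$ on the support of $s_i$ is $Z\sigma z_i^2$, while
$$\langle s_i,y^\circ\rangle=\gamma_m\sigma z_i,\qquad \|s_i\|^2=\frac\sigma Z+O(\zeta^2n^3)=\frac\sigma Z\big(1+O(n^{-2})\big).$$
On the support of $s_0$, the vector $y^\circ$ is a multiple of $s_0$. Thus $\|P_{\mathcal S}y^\circ\|\ge(\gamma_m-O(n^{-2}))\|y^\circ\|$. Furthermore,
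$$\|y^\circ\|^2=Z^2z_0^2+Z\sigma\sum_{i\ge1}z_i^2,$$
$$\|y(z)-y^\circ\|^2\le O(nZ)z_0^2+O(n^2)\|z\|^2\le O(1/n)\|y^\circ\|^2 .$$
By (2), $\cos(\mathcal A,\mathcal S)\ge\gamma_m-O(n^{-1/2})\ge\gamma$ for large $n$.

The same estimates give $\|z\|\le\|y(z)\|\le O(n^3)\|z\|$. Hence $\dim\mathcal A=n+1$ and $\dim\mathcal S=n+2$. The norms $\|s_i\|$ are polynomially bounded, so Proposition 1 gives (3) with a polynomial $C$. The norm $\|x_s\|$ is polynomially bounded as well.

Run the recovery algorithm on the samples (5), with $\delta=1/4$ and with the time bound that holds under the promise. Project its output onto $\mathcal A$, round the coefficients, and accept if they solve the Boolean equations. A uniquely satisfiable circuit is accepted whenever the algorithm succeeds, and an unsatisfiable one is never accepted. By [10], NP = RP. $\square$

## VI. HARDNESS UNDER UNIFORM INJECTIVITY

Theorem 2 leaves two possible escapes. Its stability constant grows with $n$. In addition, the hypothesis of [1, Theorems 2 and 6] concerns the linearizations $M'_{\mathbf h}$ at *all* $\mathbf h\in L_2$, and not only at points of $\mathcal A$. Its counterpart for oversampled systems is
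$$M'_{\mathbf h}(\mathcal A)\cap\mathcal S^\perp=\{0\}\qquad\text{for all }\mathbf h\in L_2. \tag{6}$$
We now close both escapes, for every curve of Section II-A, at the price of more samples. Between step functions, $M'_{\mathbf h}$ acts through the cell averages of $m'(\mathbf h(t))$. It therefore suffices to consider positive diagonal matrices $W$.

*Theorem 3:* Let $\gamma<\gamma_m$. There exist a rational subspace $\mathcal S_0\subseteq\mathbb R^{N_0}$, a rational vector $x_0\in\mathcal S_0$, and constants $C,\delta_0>0$, depending only on $m$ and $\gamma$, with the following property. Let
$$\mathcal S=\mathcal S_0\oplus\dots\oplus\mathcal S_0,\qquad x_s=(x_0,\dots,x_0),$$
with any number of blocks, and let $\mathcal A$ be promised to satisfy:

1. $\cos(\mathcal A,\mathcal S)\ge\gamma$;
2. $W(\mathcal A)\cap\mathcal S^\perp=\{0\}$ for every positive diagonal $W$;
3. $\|y\|\le C\|P_{\mathcal S}Wy\|$ for all $y\in\mathcal A$ and all diagonal $W$ with entries in $[L,U]$;
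4. $x_s=P_{\mathcal S}M(y_*)$ for some $y_*\in\mathcal A$.

Unless NP = RP, no randomized polynomial-time algorithm, given such an $\mathcal A$, finds $\hat y$ with $\|\hat y-y_*\|\le\delta_0\|y_*\|$.

Before proving the theorem, note that $M(y)-M(y')=W(y-y')$, where $W$ holds the secant slopes. Condition 3 therefore implies (3). Condition 2 implies (6), and it shows that the system stays injective if $m$ is replaced by any strictly increasing curve.

### A. A Block That Hides One Symbol

Let $I=\{0,1\}^q$. Denote the unit vectors of $\mathbb R^{1+|I|}$ by $e_0$ and $e_\alpha$, $\alpha\in I$. Set
$$a_\alpha=e_0+e_\alpha,\qquad \mathcal K=\{t(e_\alpha-e_\beta):t\ge0,\ \alpha,\beta\in I\}.$$
Given $\tau>0$, we call $d$ *far* if $\operatorname{dist}_\infty(d,\mathcal K)\ge\tau\|d\|_\infty$, and *near* otherwise. The following block gives the same samples to all the $a_\alpha$, but detects every difference that is far from a difference of two of them.

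*Lemma 2:* For every $q\ge1$, $\tau>0$ and $\gamma<\gamma_m$, there is an injective rational matrix $B$ such that
$$\mathcal S_0=\{M(Ba_\alpha)-M(Ba_\beta):\alpha,\beta\in I\}^\perp$$
has the following properties.

a) $P_{\mathcal S_0}WBd\ne0$ for every nonzero far $d$ and every positive diagonal $W$.

b) $\cos(\operatorname{range}B,\mathcal S_0)\ge\gamma$.

*Proof:* See Appendix II. $\square$

### B. Constraints That Admit No Differences

A constraint $T$ reads a $q$-tuple $\xi_T$ of Boolean variables and requires $\xi_T\in\mathcal Q_T\subseteq I$. A vector $e$ with entries in $\{0,\pm1\}$ is *rejected* by $T$ if $e_T\notin\mathcal Q_T-\mathcal Q_T$. We need constraints that reject every nonzero $e$ in proportion to its size. This is stronger than uniqueness of the solution, since each constraint may explain $e_T$ by a different pair of local assignments.

*Lemma 3:* There are constants $q$ and $0<\rho<1$, and a polynomial-time map from circuits to lists of constraints, with these properties.

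a) If the circuit is unsatisfiable, every assignment violates at least a fraction $\rho$ of the list.

b) If it has exactly one satisfying input, the list has a satisfying assignment $\xi^*$, and every $e$ satisfies
$$\#\{T:T\text{ rejects }e\}\ge\rho\,\#\{T:e_T\ne0\}. \tag{7}$$

*Proof:* See Appendix III. $\square$

### C. The Signal Space

*Proof of Theorem 3:* Take $q,\rho$ from Lemma 3. Set $\tau'=\rho/96$ and apply Lemma 2 with $\tau=2^{-q}\tau'$. Let $x_0=P_{\mathcal S_0}M(Ba_\alpha)$, which does not depend on $\alpha$.

Given a circuit, use one block for each constraint. Let $\mathcal A$ consist of the signals $y=(Bd_T)_T$ with $d_T=(z_0,\lambda_T)$, where $z_0$ is common to all blocks, $\lambda_T\in\mathbb R^I$ is supported on $\mathcal Q_T$, and
$$\sum_\alpha\lambda_{T,\alpha}\,\alpha=z_T\qquad\text{for all }T$$
for some real assignment $z$ to the variables. These conditions are linear, so a basis of $\mathcal A$ can be computed in polynomial time.

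Suppose that the circuit has exactly one satisfying input. Condition 1 holds block by block. Condition 4 holds with $d_T=a_{\xi^*_T}$.

To prove conditions 2 and 3, fix $y\in\mathcal A$ and put $D_T=\|d_T\|_\infty$. We claim that
$$\sum_{T\text{ near}}D_T^2\le\frac{8\cdot4^q}{\rho}\sum_{T\text{ far}}D_T^2. \tag{8}$$

For a near block, choose $t,\alpha,\beta$ with $\|d_T-t(e_\alpha-e_\beta)\|_\infty<\tau D_T$. Then $\alpha\ne\beta$ and $|t-D_T|<\tau D_T$. Both $\lambda_{T,\alpha}$ and $\lambda_{T,\beta}$ are nonzero, so $\alpha,\beta\in\mathcal Q_T$. Moreover,
$$\|z_T-t(\alpha-\beta)\|_\infty\le\tau'D_T,\qquad \tfrac12D_T\le\|z_T\|_\infty\le2D_T .$$
For a far block we use only $\|z_T\|_\infty\le2^qD_T$.

As in the proof of Cheeger's inequality, we pass to level sets. For $s>0$, let $e^s_j=\operatorname{sign}(z_j)$ if $|z_j|>s$, and $e^s_j=0$ otherwise. Then $e^s_T\ne0$ exactly when $s<\|z_T\|_\infty$.

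For a near block, $e^s_T\in\{0,\alpha-\beta\}$ unless $s\le\tau'D_T$ or $|s-t|\le\tau'D_T$. The levels at which this block rejects $e^s$ thus have total length at most $3\tau'D_T$, and they lie below $2D_T$. Integrating (7) against $2s\,ds$ gives
$$\frac\rho4\sum_{T\text{ near}}D_T^2\le12\tau'\sum_{T\text{ near}}D_T^2+4^q\sum_{T\text{ far}}D_T^2 .$$
Since $12\tau'=\rho/8$, this proves (8).

By (8), every nonzero $y\in\mathcal A$ has a nonzero far block, so Lemma 2a) gives condition 2. By compactness, there is $c_0>0$ such that $\|P_{\mathcal S_0}WBd\|\ge c_0\|d\|_\infty$ for all far $d$ and all $W$ with entries in $[L,U]$. Summing the squares over the far blocks and using (8) gives condition 3.

Finally, suppose $\|\hat y-y_*\|\le\delta_0\|y_*\|$. Project $\hat y$ onto $\mathcal A$, and let $\hat z$ be the corresponding assignment. If there are $J$ blocks, then
$$\sum_T\|\hat z_T-\xi_T^*\|^2\le O(\delta_0^2)\,J,$$
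with a constant depending only on $B$ and $q$. Rounding $\hat z$ gives an assignment that violates $O(\delta_0^2)J$ constraints. This is fewer than $\rho J$ for small $\delta_0$.

For an unsatisfiable circuit no such assignment exists. Running the algorithm with its time bound and counting violations therefore distinguishes the two cases, and [10] applies. $\square$

Combining the three theorems gives the exact boundary.

*Corollary 1:* Assume NP $\ne$ RP.

a) For every curve of Section II-A, $\mathrm{Rec}(\infty,\gamma)$ is tractable if and only if $\gamma\ge\gamma_m$.

b) For every soft limiter, $\mathrm{Rec}(k,\gamma)$ is tractable if and only if $k=0$ or $\gamma\ge\gamma_m$.

The equality $\cos\theta=\gamma_m$ is equivalent to (1).

## VII. PRACTICAL CONSIDERATIONS

Adding a sample to a system that is already stable cannot make recovery harder, because the sample may be ignored. Theorem 2 concerns a system that becomes stable only through the added sample. That sample removes the ambiguity without making the signal computable in polynomial time.

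The constant $C$ of Theorem 3 must grow as $\gamma$ approaches $\gamma_m$. Indeed, Theorem 1b) efficiently solves every instance with
$$(U+L)^2C^2(\gamma_m^2-\gamma^2)\le\gamma^2 .$$
Hard instances thus need $C$ of order at least $(\gamma_m-\gamma)^{-1/2}$.

Our lower bounds are worst-case statements about general subspaces. They limit any guarantee expressed through the angle, the slopes, the stability constant and condition (6), whichever cost function or algorithm it uses. They do not exclude better guarantees for a particular signal space, such as the band-limited functions.

## VIII. CONCLUSION

Assuming NP $\ne$ RP, we determined the angle up to which stable oversampled systems can always be inverted efficiently, for each smooth piecewise rational distortion with positive bounded slopes. Beyond this angle, neither a bounded stability constant nor injectivity under all increasing distortions guarantees efficient recovery. For soft limiters, the transition already occurs with one surplus sample. We leave open whether one surplus sample is also enough for hardness when (6) is imposed, or when the stability constant is bounded.

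## APPENDIX I
## PROOF OF PROPOSITION 1

All Lipschitz constants here refer to $\|\cdot\|_\infty$. Each $G_i$, and hence $F$, has Lipschitz constant $O(n/\eta)=O(n^2)$. Moreover,
$$G_i(z)-z_ip(z)=z_i\sum_lb_l\int_0^1\big[m'(\ell_l(z)+s\eta z_i)-m'(\ell_l(z))\big]\,ds .$$
For a soft limiter, $m''$ is bounded and Lipschitz. Differentiation shows that, on the convex set $|z_i|\le3R$, this difference has Lipschitz constant at most $\varepsilon=O(n\eta)=O(\eta_0)$. Choose $\eta_0$ so that $(6R^2+1)\varepsilon\le1/2$.

First assume $z_0=z_0'=v$ and $z\ne z'$. Choose $i$ with $D=\|z-z'\|_\infty=|z_i-z_i'|$, and let $E=\|F(z)-F(z')\|_\infty$. Write $\Delta$ for the value at $z$ minus the value at $z'$. By symmetry, assume $p(z)\ge p(z')$.

*Case 1: $|v|\notin(r,2R)$ or $\max(|z_i|,|z_i'|)\ge3R$.* By Lemma 1a), $\partial_u\mu\ge g$ on at least half of the interval between $z_i$ and $z_i'$, and $\partial_u\mu\ge0$ on the rest. For large $n$,
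$$E\ge|\Delta F_i|\ge gD/2-O(\zeta n^2)D\ge gD/4 .$$

*Case 2: $r<|v|<2R$ and $|z_i|,|z_i'|<3R$.* The last sample gives $r|\Delta p|\le E+\varepsilon D$. Since $\Delta(z_ip)=p(z)\Delta z_i+z_i'\Delta p$ and $3R/r=6R^2$,
$$|\Delta G_i-p(z)\Delta z_i|\le6R^2(E+\varepsilon D)+\varepsilon D\le6R^2E+D/2 .$$
We claim that
$$\frac{\Delta\nu}{\Delta z_i}+p(z)\ge1 .$$
If $p(z)\ge3$, this follows from $\partial_u\nu\ge-2$. Otherwise both penalties are below $3$. By Lemma 1c), both $z_i$ and $z_i'$ are then within $\omega$ of $v\xi_i^*$. Hence $\Delta\nu=\Delta z_i$, and the claim follows from $p(z)\ge0$.

Since also $\Delta\mu/\Delta z_i\ge0$, we obtain $E\ge\zeta(D/2-6R^2E)$.

In both cases $D\le O(n^4)E$. For general $z,z'$, the first sample gives $|z_0-z_0'|\le E/L$. Replacing $z_0'$ by $z_0$ changes $F(z')$ by $O(n^2)E$, and the proposition follows. $\square$

## APPENDIX II
## PROOF OF LEMMA 2

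For $\vartheta\in\mathbb R^I$ with zero sum and $\ell\in\mathbb R^{1+|I|}$, let
$$g_\vartheta(\ell)=\sum_\alpha\vartheta_\alpha\,m(\ell\cdot a_\alpha).$$
The vectors of $\mathcal S_0^\perp$ are exactly the vectors $(g_\vartheta(\ell))_\ell$, with $\ell$ running over the rows of $B$.

We claim that if $d\notin\mathcal K$, $d_0=0$ and $\vartheta\ne0$, then some $\ell$ satisfies
$$g_\vartheta(\ell)\,(\ell\cdot d)<0. \tag{9}$$
Otherwise, by continuity, $g_\vartheta$ vanishes on the hyperplane $d^\perp$. Since $d$ is parallel to no $a_\alpha-a_\beta$ with $\alpha\ne\beta$, there is $\ell\in d^\perp$ for which the numbers $u_\alpha=\ell\cdot a_\alpha$ are distinct. As $e_0\in d^\perp$, we get
$$\sum_\alpha\vartheta_\alpha\,m(su_\alpha+b)=0\qquad\text{for all }s,b\in\mathbb R .$$

The same identity holds for every mollification $\tilde m$ of $m$. Choose one that is not affine. Its derivative is bounded, so it is not a polynomial. Differentiating $j$ times at $s=0$ gives $\tilde m^{(j)}(b)\sum_\alpha\vartheta_\alpha u_\alpha^j=0$ for all $b$. Thus $\sum_\alpha\vartheta_\alpha u_\alpha^j=0$ for every $j\ge0$. The Vandermonde matrix is invertible, so $\vartheta=0$, a contradiction.

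The pairs $(d,\vartheta)$ with $d$ far, $d_0=0$ and $\|d\|_\infty=\|\vartheta\|=1$ form a compact set, and (9) is an open condition. Hence finitely many rational vectors $\ell$ serve all these pairs. We take them as rows of $B$.

Next choose rationals $b_1,b_2$ and $t>0$ such that the secant slopes $L'$ on $[b_1,b_1+t]$ and $U'$ on $[b_2,b_2+t]$ satisfy
$$\gamma'=\frac{U'-L'}{U'+L'}>\gamma .$$
For a large integer $Z$ with $ZL',ZU'$ integral, append the following rows:

- $Z^2$ copies of $e_0$;
- for each $\alpha$, $ZU'$ copies of $b_1e_0+te_\alpha$ and $ZL'$ copies of $b_2e_0+te_\alpha$.

The resulting $B$ is injective.

To prove a), suppose $WBd=(g_\vartheta(\ell))_\ell$ for a nonzero far $d$. Then $\vartheta\ne0$. Since $g_\vartheta(e_0)=0$, we have $d_0=0$. Positivity of $W$ gives $g_\vartheta(\ell)(\ell\cdot d)\ge0$ for every row, contradicting (9).

To prove b), let $s_0$ be the indicator of the $Z^2$ copies of $e_0$. Let $s_\alpha$ equal $1$ on the first group belonging to $\alpha$, $-1$ on the second, and $0$ elsewhere. The inner product
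$$\langle s_\alpha,M(Ba_\beta)\rangle=ZU'\big(m(b_1)+tL'\delta_{\alpha\beta}\big)-ZL'\big(m(b_2)+tU'\delta_{\alpha\beta}\big)$$
does not depend on $\beta$. Thus $s_\alpha\in\mathcal S_0$, and likewise $s_0\in\mathcal S_0$.

Given $d$, let $y^\circ$ equal $d_0$ on the support of $s_0$, equal $td_\alpha$ on the support of $s_\alpha$, and vanish elsewhere. The cosine between $s_\alpha$ and the indicator of its support is $\gamma'$, so $\|P_{\mathcal S_0}y^\circ\|\ge\gamma'\|y^\circ\|$. With constants independent of $Z$,
$$\|Bd-y^\circ\|^2\le O(Z)d_0^2+O(1)\|d\|^2\le O(1/Z)\|y^\circ\|^2 .$$
For large $Z$, (2) gives b). $\square$

## APPENDIX III
## PROOF OF LEMMA 3

We need a proof system that certifies each position separately. A *checker* for a circuit assigns to every position $i$ of a word a randomized nonadaptive test, which reads at most $q_0$ positions, including $i$. A position is *trusted* in a word if its test fails with probability less than $\rho_0$. We require words $\pi^w$, indexed by the satisfying inputs $w$, such that:

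- $\pi^w$ contains the bits of $w$ at fixed positions and passes all tests with probability one;
- if a word has a trusted position, then it agrees with a single $\pi^w$ at all of its trusted positions.

*Lemma 4:* For some constants $q_0$ and $\rho_0>0$, a binary checker using logarithmically many random bits can be constructed from any circuit in polynomial time.

*Proof:* See Appendix IV. $\square$

Let this checker have $n$ positions and $R$ equally likely tests for each position. Introduce variables $\xi_j$ and $\xi_{ij}$ for $1\le i,j\le n$. For each test of position $i$, form a constraint on the variables $\xi_j,\xi_{ij}$, where $j$ runs over the positions read. It requires that the $\xi_j$ pass the test and that
$$\xi_{ij}=\xi_i\xi_j .$$
Repeating queries if necessary, each constraint has $q=2q_0$ entries. We call these $R$ constraints *row $i$*.

We repeat the rows so that frequently read positions are tested frequently. Let $N_{ij}$ count the tests of $i$ that read $j$. The matrix $P=(N_{ij}/(q_0R))$ has row sums at most one. The row vector $v=\mathbf 1\sum_{l\ge0}(P/2)^l$, computable by a matrix inversion, satisfies
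$$v\ge\mathbf 1,\qquad \sum_iv_i\le2n,\qquad vP\le2v .$$
Repeat row $i$ exactly $t_i=\lceil v_i\rceil$ times. Then $tP\le2vP\le4t$.

If the circuit is unsatisfiable, no position is ever trusted. Every assignment then violates at least a fraction $\rho_0$ of each row.

Now suppose that $w$ is the only satisfying input. The word $\pi^w$ and its pairwise products satisfy all constraints. Fix $e$, and let $\mathcal D=\{i:e_i\ne0\}$. We claim that, for each $i\in\mathcal D$, at least $\rho_0R$ constraints of row $i$ reject $e$.

Rejection is invariant under $e\mapsto-e$, so assume $e_i=1$. Define two binary words by
$$\pi_j=e_{ij},\qquad \pi'_j=e_{ij}-e_j,$$
replacing values outside $\{0,1\}$ by zero. Suppose a constraint $T$ of row $i$ does not reject $e$, so that $e_T=\alpha-\beta$ with $\alpha,\beta\in\mathcal Q_T$. Then $\alpha_i=1$ and $\beta_i=0$. The product relations give $\pi_j=\alpha_j$ and $\pi'_j=\beta_j$ at every position read. Thus both words pass the corresponding test, and $\pi_i\ne\pi_i'$.

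One of the two words therefore differs from $\pi^w$ at $i$, and fails at least $\rho_0R$ tests of $i$. The corresponding constraints reject $e$, which proves the claim.

Consequently, at least $\rho_0R\sum_{i\in\mathcal D}t_i$ constraints reject $e$. A constraint with $e_T\ne0$ that does not reject must read some $\xi_j$ with $j\in\mathcal D$, because the $\xi_j$ determine the products. The number of such constraints is at most
$$\sum_{j\in\mathcal D}\sum_it_iN_{ij}\le4q_0R\sum_{j\in\mathcal D}t_j .$$
Both parts of the lemma follow with $\rho=(1+4q_0/\rho_0)^{-1}\le\rho_0$. $\square$

## APPENDIX IV
## PROOF OF LEMMA 4

We follow the algebraic construction and the composition method of [15], keeping track of individual positions. Distances between tables are relative Hamming distances. We use two results from [15].

*Hadamard verifier.* For a circuit with $s$ wires, encode a satisfying wire assignment $a\in\mathbb F_2^s$ by the tables of the linear functions $\langle a,\cdot\rangle$ and $\langle a\otimes a,\cdot\rangle$. There is a verifier with $O(1)$ queries and $O(s^2)$ random bits that always accepts these encodings. It rejects with probability bounded below by a positive constant, unless both tables are within $1/10$ of those of one such encoding.

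*Line-point test.* Let $|\mathbb F|$ exceed a sufficiently large constant times $d^3$. Suppose we are given a table on $\mathbb F^K$, and a polynomial of degree at most $d$ for each parametrized line. If they disagree at a random point of a random line with probability $\delta$ below an absolute constant, then the table is within $2\delta$ of a polynomial of total degree at most $d$.

The second result extends to vector-valued tables, with $4\delta$ in place of $2\delta$. Indeed, apply it to every linear combination of the components. For small $\delta$, the distance between distinct polynomials forces the nearest polynomial to depend linearly on the combination. A nonzero error vector is detected by at least half of the combinations, so averaging gives the bound.

*Step 1: A binary checker of size $2^{O(s^2)}$.* To test position $x$ of either Hadamard table $\pi$, run the verifier and check that $\pi(x)=\pi(x+u)+\pi(u)$ for a random $u$. If the table is within $1/10$ of a linear function and differs from it at $x$, this check fails with probability at least $4/5$. The nearby encoding is unique, so we have a checker.

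*Step 2: A polynomial-size checker with symbols of polylogarithmic length.* Let $h=\lceil\log s\rceil$, $k=\lceil\log s/\log h\rceil$ and $K=3k$. Take a field $\mathbb F$ of characteristic two, whose size is polylogarithmic in $s$ and sufficiently large, and a subset $\mathbb H$ of size $h$.

Index the wires by points of $\mathbb H^k$. Let $f$ interpolate their values, with zeros at unused points and with individual degrees below $h$. Write $x=(x^1,x^2,x^3)\in\mathbb F^K$. The values of $f$ on $\mathbb H^k$ describe a satisfying computation exactly when
$$P_f(x)=\Big(f(x^1)^2-f(x^1),\ \ \chi_1f(x^1),\ \ \chi_2\,(f(x^1)-1),\ \ \chi_3\,(f(x^3)-1+f(x^1)f(x^2))\Big)$$
vanishes on $\mathbb H^K$. Here $\chi_1,\chi_2,\chi_3$ interpolate the indicators that $x^1$ is unused, that $x^1$ is the output, and that $x$ is a gate.

With $\delta_a$ the Lagrange polynomials of $\mathbb H$, define
$$(\mathcal Rg)(x_1,\dots,x_K)=\sum_{a\in\mathbb H}\delta_a(x_K)\,g(a,x_1,\dots,x_{K-1}).$$
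This operator interpolates in one variable and rotates the variables. Hence $\mathcal R^Kg$ is the interpolant of $g|_{\mathbb H^K}$ with individual degrees below $h$.

Consider polynomial maps $\mathbf g=(g_0,\dots,g_K)$, with each $g_j$ taking values in $\mathbb F^5$, that satisfy
$$g_0=(f(x^1),P_f),\qquad g_j=\mathcal Rg_{j-1}\ \ (1\le j\le K),\qquad g_K=(f(x^1),0). \tag{10}$$
Here $f(u)$ now denotes the first component of $g_0(u,0,0)$. The last identity forces $f$ to have individual degrees below $h$, and $P_f$ to vanish on $\mathbb H^K$. The solutions of (10) thus correspond bijectively to the satisfying inputs, and they have total degree at most $d=O(Kh)$.

At a given $x$, the identities involve $\mathbf g$ at no more than $h+4$ points. Fix a curve $\Gamma_x$ of degree at most $h+3$ through these points.

The positions of the word are the input bits, all points, all parametrized lines, and the curves $\Gamma_x$. We regard points and lines as curves too. The symbol at $\Gamma$ is a tuple of univariate polynomials of degree at most $d\deg\Gamma$, intended to equal $\mathbf g\circ\Gamma$.

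A *spot check* of $\Gamma$ picks random $t,t'\in\mathbb F$ and $u\in\mathbb F^K$. It compares the symbol of $\Gamma$ at $t$ with that of the line $b\mapsto\Gamma(t)+bu$ at $0$. It then compares the line's symbol at $t'$ with the symbol of the corresponding point.

Suppose the point table is within $1/10$ of a map $\mathbf g$ of degree at most $d$, and the symbol of $\Gamma$ differs from $\mathbf g\circ\Gamma$. For $t'\ne0$ the point read is uniform. Counting roots therefore shows that the spot check passes with probability at most $1/10+O(dh/|\mathbb F|)\le1/2$.

The test of a position $\Gamma$ consists of three parts:

- the line-point test;
- a spot check of $\Gamma$;
- for a random $x$, a spot check of $\Gamma_x$ and a check of (10) at $x$, using the symbol of $\Gamma_x$.

An input bit is compared with the appropriate component of its point, and the test of that point is run.

If some test fails with sufficiently small probability, the point table is within $1/10$ of a unique $\mathbf g$ of degree at most $d$. This map satisfies (10). Otherwise an identity, which has degree $O(d)$, would be violated at half of the points $x$ or more, and the third part would fail with probability at least $1/4$. The second part now shows that every trusted symbol agrees with $\mathbf g$.

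We thus have a checker with $O(1)$ queries and $O(K\log|\mathbb F|)=O(\log s)$ random bits. Once these bits are fixed, each test is a circuit of size polylogarithmic in $s$.

*Step 3: Composition.* Combine this outer checker, with threshold $\rho_1$, and any binary inner checker, with threshold $\rho_2$. Encode each outer symbol by a systematic binary code of distance at least $1/10$, with a polynomial-size encoder and with length a power of two. We call these encodings blocks.

For each outer test $T$, with its random bits fixed, append an inner word. Its circuit accepts exactly the tuples of codewords whose symbols pass $T$. This inner word contains a copy of every bit of the relevant blocks. We use two subroutines.

- *Link $T$.* In each block read by $T$, pick a random bit, compare it with its copy, and run the inner test of the copy.
- *Certify $i$.* Link a random outer test of position $i$.

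Given any composed word, decode each block to a nearest codeword, obtaining an outer word $\sigma$. Suppose linking $T$ fails with probability below $\rho_2/40$. In each block, less than $1/40$ of the bits then have an untrusted or unequal copy. By the inner guarantee and the distance of the code, $\sigma$ passes $T$, and all trusted inner bits agree with the inner encoding of $\sigma|_T$. By Markov's inequality, if certifying $i$ fails with probability below $\rho_1\rho_2/40$, then $i$ is trusted in $\sigma$.

The new test of a bit in the inner word of $T$ runs its inner test, links $T$, and certifies every position read by $T$. The new test of a bit in block $i$ compares it with its copy for one fixed test of $i$, and runs the new test of that copy.

Take $\rho_1\rho_2/40$ as the new threshold. Every trusted bit then agrees with the composed encoding of one outer word $\pi^w$, namely one that matches $\sigma$ at all its trusted positions. The result is a binary checker with $O(1)$ queries.

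Composing Step 2 with Step 1 gives a checker of size $2^{(\log s)^{O(1)}}$, with $(\log s)^{O(1)}$ random bits. Now use this as the inner checker for Step 2. Its circuits have polylogarithmic size, so each inner word has size $2^{(\log\log s)^{O(1)}}$ and needs $(\log\log s)^{O(1)}$ random bits. The final checker has polynomial size and construction time, and logarithmic randomness. $\square$
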